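# How Far and in Which Order? Near-Tight Runtime Guarantees for the Solution Exchange of the MOEA/D with Crossover on LOTZ

Claude

*Autonomous unpublished manuscript*

## Abstract

The MOEA/D splits a multi-objective problem into subproblems, which share their offspring within a communication radius $r$. On the OneMinMax benchmark, this exchange is known to save a logarithmic factor, for every $r\ge1$ and for both cyclic and random selection of the subproblems. We show that on the LOTZ benchmark the saving is polynomial and depends on both the radius and the order.

We consider the Chebyshev decomposition with $n+1$ uniform weights and the ideal reference point, bitwise mutation, and one-point crossover of neighbors with a constant probability in $(0,1)$. Without exchange, the expected runtime is $\Omega(n^3)$. For all $r\ge1$, up to logarithmic factors, it is $n^{5/2}/\sqrt r+n^2$ for cyclic selection, $n^{5/2}/r+n^2$ for uniformly random selection, and $n^{5/2}e^{-\Theta(r)}+n^2$ when sweeping back and forth. Thus a near-quadratic runtime needs an almost linear radius in the usual cyclic order, but only a logarithmic one when the sweeps alternate.

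The first two laws also describe how fast the mutation-only algorithm finds the extreme solutions of LOTZ. For LOTZ with a constant number $2d$ of objectives, with uniform crossover and weights aimed at the Pareto optima, radius $1$ already gives a speed-up of $\Omega(n^{d/(d+1)})$.

## 1 Introduction

The MOEA/D [ZL07] is the standard decomposition-based algorithm for multi-objective optimization. It keeps one solution for each of many scalar subproblems. What separates it from independent single-objective runs is that neighboring subproblems cooperate: they provide parents to each other and receive each other's offspring. Every user has to choose the size of the neighborhoods, and every implementation has to fix an order in which the subproblems take turns.

Doerr, Elmoutassim, Krejca, and Mushiata Kibulu [DEKM26] gave the first proof that the exchange helps. On OneMinMax, it lowers the expected runtime from $\Theta(n^2\log n)$ to $\Theta(n^2)$. The latter bound is the same for all radii $r\ge1$ and for cyclic and uniform selection, which suggests that neither choice is important. The authors ask three questions. Do different positive radii lead to different runtimes on other benchmarks, such as LOTZ? What is the role of the radius when crossover is used? What happens with more than two objectives?

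**Our Contribution.** We work in the setting of [DEKM26] and add one-point crossover of neighbors, applied with a constant probability in $(0,1)$. We determine the expected runtime on LOTZ for every radius $r\ge1$, up to logarithmic factors and, for back-and-forth sweeps, up to the constant in an exponent (Theorem 1). There are three consequences.

1. *The exchange gives a polynomial speed-up.* The runtime drops from $\Omega(n^3)$ for $r=0$ to $O(n^{5/2})$ for $r=1$ and to $O(n^2\log n)$ for large $r$.
2. *The radius matters polynomially.* A runtime of $n^{2+o(1)}$ is reached if and only if $r\ge n^{1-o(1)}$ for cyclic selection, and if and only if $r\ge n^{1/2-o(1)}$ for uniform selection.
3. *The order matters, and the usual one is a poor choice.* If every second sweep is reversed, a radius of $O(\log n)$ gives runtime $O(n^2\log n)$. Conversely, every predetermined order that visits each subproblem once per generation needs radius $\Omega(\log n)$ for this.

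To our knowledge, these are the first results in which the asymptotic runtime of the MOEA/D depends on the value of a positive radius or on the order.

The phenomenon is not tied to one-point crossover. The mutation-only algorithm of [DEKM26] follows the cyclic and the uniform law for finding the extreme solutions of LOTZ, and for covering the whole front of a LeadingOnes analogue of OneMinMax (Theorem 9). Uniform crossover also gives polynomial speed-ups on LOTZ for suitable radii (Theorem 10). With weights aimed at the Pareto optima, it does so for any constant even number of objectives (Theorem 11). We do not determine how long mutation alone needs to cover the whole front of LOTZ.

**Outline.** Section 2 reviews earlier work, and Section 3 defines the setting. Section 4 proves the main theorem. Section 5 treats radius $0$, and Section 6 treats other operators and more objectives. Two longer proofs are in the appendix.

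## 2 Related Work

Li et al. [LZZZ16] proved an $O(n^3)$ bound for the MOEA/D without exchange on a variant of LOTZ. Doerr, Krejca, and Weeks [DKW26] showed an $O(n^4)$ bound for a self-adjusting MOEA/D with full neighborhoods on distorted versions of LOTZ. The recent approximation guarantees of [TZD26] and the many-objective analysis of [HZLL21] do not use the exchange. Experiments on the neighborhood size appear in [ZL07, IAN13].

The cubic runtime is typical of LOTZ. It is tight for the SEMO [LTZ04] and the global SEMO [GS26]. Near-quadratic runtimes are known for other mechanisms, such as fair sampling [LTZ04], stochastic tournament selection with crossover [BQ22], and one-point crossover of the extreme solutions [QYZ13]. Huang et al. [HZCH19] use the last idea in a MOEA/D with constantly many subproblems. So a near-quadratic runtime on LOTZ is not new in itself. Our subject is how the exchange produces it, with parents that are only available from nearby subproblems.

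Several of our tools have predecessors. Balancing the time to spread a solution against the time to improve it is due to Lässig and Sudholt [LS14], and it is also the core of [DEKM26]. Lässig and Sudholt obtain $O(n^{3/2})$ and $O(n^{4/3})$ generations on LeadingOnes for rings and tori of islands. Badkobeh, Lehre, and Sudholt [BLS15] proved lower bounds for distributed algorithms with unary variation. Our lower bound also has to handle crossover, different update orders, and selection that may lower an objective. It combines the uniformity of unseen bits [DJW02] with a first-moment count of chains, as used for longest increasing subsequences [Ham72]. The effect of update orders on takeover times in cellular algorithms was studied in [GTTA05].

## 3 Preliminaries

We write $[a..b]$ for the set of integers from $a$ to $b$. All asymptotics are in $n$, which we assume to be sufficiently large.

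### Benchmarks

For $x\in\{0,1\}^n$, let $\mathrm{LO}(x)$ be its number of leading ones and $\mathrm{TZ}(x)$ its number of trailing zeros. The LOTZ problem [LTZ04] is to maximize $f=(\mathrm{LO},\mathrm{TZ})$. Its Pareto-optimal individuals are the strings $1^k0^{n-k}$, and its Pareto front is $\{(k,n-k)\mid k\in[0..n]\}$.

We also use $\mathrm{LOMM}=(\mathrm{LO},n-\mathrm{LO})$. This is OneMinMax with leading ones in place of ones, and it has the same front.

### The MOEA/D Algorithm

We use uniform weights and the reference point $(n,n)$. Up to scaling, subproblem $k\in[0..n]$ minimizes
$$g_k(x)=\max\{k\,(n-f_1(x)),\ (n-k)(n-f_2(x))\}.$$
(In [DEKM26], this formula is printed with a minimum, but the case distinction there uses the maximum.) On both benchmarks, the minimizers of $g_k$ are the individuals with objective value $(k,n-k)$. The subproblem is *solved* if it holds such an individual.

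The neighborhood of $k$ is $B(k)=[k-r..k+r]\cap[0..n]$. Each subproblem $k$ starts with an independent uniformly random individual $x^{(k)}$. An *iteration* proceeds as follows.

1. Select a subproblem $k$.
2. With probability $p_c$, choose $i,j\in B(k)$ independently and uniformly, and let $w$ be the crossover of $x^{(i)}$ and $x^{(j)}$. Otherwise, let $w=x^{(k)}$.
3. Create $y$ by flipping each bit of $w$ independently with probability $1/n$.
4. *Offer* $y$ to each $i\in B(k)$, that is, set $x^{(i)}\gets y$ if $g_i(y)\le g_i(x^{(i)})$.

An archive keeps the non-dominated individuals generated so far. For $p_c=0$, this is the algorithm of [DEKM26].

*One-point crossover* chooses a cut $c\in[1..n-1]$ uniformly and takes the first $c$ bits from the first parent and the rest from the second. *Uniform crossover* takes each bit independently from a random parent.

A *copy step* is an iteration without crossover in which no bit flips. Independently of the past, an iteration is a copy step with probability at least $q:=(1-p_c)/4$.

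### Selection Orders

We group the iterations into *generations* of as many iterations as there are subproblems. A *sweep order* is a predetermined order that selects each subproblem once per generation. We focus on three orders, and we assign a *speed* $V$ to each.

| Order | Rule | Speed $V$ |
|---|---|---|
| cyclic | $0,1,\dots,n$ in every generation | $r$ |
| uniform | independently and uniformly at random | $r^2$ |
| alternating | $0,1,\dots,n$ and $n,n-1,\dots,0$ in turn | $e^{qr}$ |

### Runtime and Waiting Times

The *runtime* is the number of function evaluations until the archive covers the Pareto front. This is the case at the latest when all subproblems are solved.

Suppose that, until some goal is reached, an iteration that selects $k$ reaches it with probability at least $\rho_k$, whatever happened before. We call $\rho=\sum_k\rho_k$ the *rate* of the goal. Under uniform selection and under every sweep order, a whole generation misses the goal with probability at most $e^{-\rho}$. Hence the expected waiting time is $O(1+1/\rho)$ generations. By a union bound, polynomially many goals of rate at least $\rho$ are all reached after an expected $O(1+(\log n)/\rho)$ generations.

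## 4 Near-Tight Runtime Guarantees for Non-Trivial Communication Radii

**Theorem 1.** *Consider the MOEA/D on LOTZ with radius $r\in[1..n]$, one-point crossover, and constant $p_c\in(0,1)$. There are constants $c_1,c_2>0$, depending only on $p_c$, such that the expected runtime satisfies the following bounds.*

| Order | Upper bound | Lower bound |
|---|---|---|
| cyclic | $O(n^{5/2}/\sqrt r+n^2\log n)$ | $\Omega\big((n^{5/2}/\sqrt r+n^2)/\log n\big)$ |
| uniform | $O(n^{5/2}/r+n^2\log n)$ | $\Omega\big((n^{5/2}/r+n^2)/\log n\big)$ |
| alternating | $O(n^{5/2}e^{-c_1r}+n^2\log n)$ | $\Omega\big((n^{5/2}e^{-c_2r}+n^2)/\log n\big)$ |

*The last lower bound holds for every sweep order. If instead $p_c=1/\ln n$, the order is cyclic or uniform, and $V\le n/\ln^2n$, then the expected runtime is $\Theta(n^{5/2}/\sqrt V)$.*

Informally, the subproblems near $n$ care only about $\mathrm{LO}$ and search for its next improvement together. Informing $m$ of them takes about $m/V$ generations, and they then succeed after about $n/m$ generations. The best trade-off is $\sqrt{n/V}$ generations per improvement. The same happens near $0$ with $\mathrm{TZ}$. Once both ends are solved, crossover solves the interior at little extra cost.

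The speeds differ for the following reasons. Under uniform selection, a solution makes about $r$ hops of length $r$ per generation. During a sweep, it travels forward until $r$ consecutive subproblems fail to pass it on, which takes an exponentially long distance. Against the sweep, it makes only one hop. In the cyclic order, the slow direction is always the same, and it turns out to be the bottleneck.

### 4.1 The Upper Bound

**Theorem 2.** *Let $r\in[1..n]$ and $0<p_c\le1-\Omega(1)$. With one-point crossover and any of the three orders, the expected runtime on LOTZ is*
$$O\left(\frac{n^{5/2}}{\sqrt V}+n^2\log n+\frac{n^2}{p_c}\Big(1+\frac{\log^2n}{r}\Big)\right).$$

The theorem is the sum of the bounds in Lemmas 4 and 5. Throughout this subsection, $r\ge1$, $q=\Omega(1)$, and the order is one of the three. We first justify the speeds.

**Lemma 3.** *Let $W$ be an interval of subproblems, at least one of which is* informed. *Assume that informed subproblems stay informed and that a copy step of an informed $k\in W$ informs all of $B(k)\cap W$. For each $m\in[1..|W|]$, at least $m/2$ subproblems are informed after an expected $O(1+m/V)$ generations.*

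*Proof.* Let $k_0$ be informed. The interval $W$ extends at least $\lfloor m/2\rfloor$ to one side of $k_0$. The arguments below apply to either side, so assume that it is the right one. Let $j$ be maximal such that all of $[k_0..j]$ are informed. We are done once $j\ge k_0+\lfloor m/2\rfloor$, and all increases of $j$ below are understood to be capped at the end of $W$.

A copy step of $j$ increases $j$ by at least $r$ and has rate $q$. This proves the cyclic case.

For uniform selection, wait for one such step. Afterward, a copy step of any subproblem in $[j-\lfloor r/2\rfloor..j]$ increases $j$ by at least $r/2$. Such a step occurs after an expected $O(n/r)$ iterations, and we need $O(1+m/r)$ of them.

For the alternating order, consider an upward sweep, and let $D=\lfloor e^{qr}/2\rfloor$. With probability at least $q$, subproblem $j$ makes a copy step. Independently, with probability at least $1-D(1-q)^r\ge1/2$, any $r$ consecutive subproblems in $[j+1..j+D]$ include one that makes a copy step. If both events occur, each of these copy steps is made by a subproblem that was informed earlier in the sweep. Thus $j$ increases by at least $\max\{D,1\}\ge e^{qr}/4$. Every second generation is an upward sweep, which proves the claim. ∎

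**Lemma 4.** *On LOTZ and on LOMM, with either crossover or with $p_c=0$, subproblems $0$ and $n$ are solved after an expected $O(n^{3/2}/\sqrt V+n\log n)$ generations.*

*Proof.* For $a\in[0..n]$, let $W_a=[n-\lfloor(n-a)/2\rfloor..n]$. Each $k\in W_a$ satisfies $(n-k)n\le k(n-a)$. Hence $\mathrm{LO}(y)\ge a>\mathrm{LO}(x)$ implies
$$g_k(y)\le k(n-a)<g_k(x).$$
Call $k\in W_a$ *$a$-informed* if $\mathrm{LO}(x^{(k)})\ge a$. By the inequality, this property satisfies the assumptions of Lemma 3. Initially, all of $W_0$ is $0$-informed.

Suppose that $a<n$ and some subproblem is $a$-informed. Let $m=\min\{|W_a|,\lceil\sqrt{nV}\rceil\}$, and wait until $m/2$ subproblems are $a$-informed. When such a subproblem $k$ is selected, its offspring has $\mathrm{LO}\ge a+1$ with probability at least $(1-p_c)/(en)$. The offspring is offered to $\min\{k+1,n\}\in W_{a+1}$, which then is $(a+1)$-informed. This goal has rate $\Omega(m/n)$. The step from $a$ to $a+1$ thus takes an expected
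$$O\Big(1+\frac mV+\frac nm\Big)=O\Big(\sqrt{\frac nV}+\frac n{n-a}\Big)$$
generations. Summing over $a$ proves the claim for subproblem $n$, as $W_n=\{n\}$.

On LOTZ, subproblem $0$ is symmetric. On LOMM, it only needs to flip the first bit, which takes $O(n)$ generations. ∎

For the interior, we use a family of targets that shrink at the same pace for all subproblems. Write $a(x)=f_1(x)$ and $b(x)=n-f_2(x)$. For $s\in[0..n]$, let
$$\alpha_k(s)=k-s\,\frac{n-k}{n},\qquad\beta_k(s)=k+s\,\frac kn .$$
An individual $x$ is *$s$-good for $k$* if $a(x)\ge\alpha_k(s)$ and $b(x)\le\beta_k(s)$. This is equivalent to $g_k(x)\le k(n-k)(1+s/n)$.

Subproblem $k$ is *$s$-good* if its individual is. It becomes $s$-good when such an individual is offered to it, and it then stays $s$-good. Being $0$-good means being solved, and solved subproblems are $s$-good for all $s$.

Increasing $k$ by one raises $\alpha_k(s)$ and $\beta_k(s)$ by $1+s/n$. Decreasing $s$ by one changes them by at most $1$. So for $i<k<j$ and $s\ge1$,
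$$\alpha_j(s)\ge\alpha_k(s-1)\qquad\text{and}\qquad\beta_i(s)\le\beta_k(s-1).\tag{1}$$
In words, the neighbors on the right already meet the first of the next two requirements of $k$, and the neighbors on the left meet the second.

**Lemma 5.** *On LOTZ with one-point crossover and $p_c>0$, once subproblems $0$ and $n$ are solved, all subproblems are solved after an expected $O\big(n\log n+\frac n{p_c}(1+\frac{\log^2n}r)\big)$ further generations.*

*Proof.* For $1\le k\le n/2$, we have $\alpha_k(n)\le0$. By (1), if $k-1$ is $n$-good, then a copy step of $k-1$ makes $k$ $n$-good. The right half is symmetric. So all subproblems are $n$-good after an expected $O(n)$ generations.

Now assume that all are $s$-good for some $s\ge1$. For each $k\in[1..n-1]$, we bound the rate at which $k$ becomes $(s-1)$-good. Let $\alpha=\alpha_k(s-1)$, $\beta=\beta_k(s-1)$, and $h=\min\{k,n-k\}$.

If $\alpha\le0$, a copy step of $k-1$ suffices by (1). If $\beta\ge n$, a copy step of $k+1$ suffices. All such $k$ are done after an expected $O(\log n)$ generations.

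Otherwise, $[\alpha,\beta]$ lies in $(0,n)$, has length $s-1$, and contains $k$. It thus contains at least $\max\{1,s-1\}\ge s/2$ possible cuts. By symmetry, let $k\le n/2$. Then $\alpha>0$ gives $k>(s-1)/2$, that is, $h\ge s/2$.

Take a first parent $x^{(j)}$ with $j>k$, a second parent $x^{(i)}$ with $i<k$, and a cut $c\in[\alpha,\beta]$. By (1), the result $w$ satisfies
$$a(w)\ge\min\{c,a(x^{(j)})\}\ge\alpha,\qquad b(w)\le\max\{c,b(x^{(i)})\}\le\beta .$$
So $w$ is $(s-1)$-good for $k$.

Consider the at least $r/2$ subproblems in $[k..k+\lfloor r/2\rfloor]$. The neighborhood of each has at most $3r$ elements. It contains $k$, at least $r/2$ indices above $k$, and at least $\min\{h,r\}/2$ indices below $k$. Since no bit flips with probability at least $1/4$, the rate is at least
$$\frac r2\cdot p_c\cdot\frac{\min\{h,r\}}{36r}\cdot\frac s{2n}\cdot\frac14=\lambda\min\{h,r\},\qquad\text{where }\lambda=\frac{p_cs}{576\,n}.$$

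All $k$ with $h>r$ are done after an expected $O(1+(\log n)/(\lambda r))$ generations. For $h\le r$, the number of whole generations needed is stochastically at most $1+X_k$, where $X_k$ is exponentially distributed with rate $\lambda h$. Each value of $h$ occurs at most twice, so regardless of dependencies,
$$E[\max_kX_k]\le\Big(\sum_kE[X_k^2]\Big)^{1/2}\le\Big(\sum_{h\ge s/2}\frac4{\lambda^2h^2}\Big)^{1/2}=O\Big(\frac1{\lambda\sqrt s}\Big).$$

Altogether, the step from $s$ to $s-1$ takes an expected $O\big(\log n+\frac{n\log n}{p_csr}+\frac n{p_cs^{3/2}}\big)$ generations. Summing over $s\in[1..n]$ proves the lemma. ∎

### 4.2 The Lower Bound

The lower bound uses nothing about the decomposition, except that subproblems decide by objective values. Let $\Lambda=1+p_c\ln n$.

**Theorem 6.** *Consider LOTZ or LOMM with $r\in[1..n]$, one-point crossover, and $p_c\in[0,1]$. With probability $1-o(1)$, all individuals generated in the first $T$ iterations have $\mathrm{LO},\mathrm{TZ}<\lfloor n/3\rfloor$, where*

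- *(a) $T=\Omega(n^2/\Lambda)$ for uniform selection and for every sweep order;*
- *(b) $T=\Omega\big(n^{5/2}/(r\sqrt\Lambda)\big)$ for uniform selection;*
- *(c) $T=\Omega\big(\min\{n^{5/2}/\sqrt{r\Lambda},\ n^3/(r\Lambda)\}\big)$ for cyclic selection;*
- *(d) $T=\Omega\big(n^{5/2}e^{-c_2r}/\sqrt{\log n}\big)$ for every sweep order, if $p_c>0$ is constant.*

We state the key lemma in a form that also covers Sections 5 and 6. Let $d$ be a constant and $\nu=n/d$; for now, $d=1$. Let $\mathrm{LO}$ and $\mathrm{TZ}$ refer to the first $\nu$ bits, and assume that $f(x)$ is determined by $\mathrm{LO}(x)$, $\mathrm{TZ}(x)$, and the bits after position $\nu$. There are $M=(\nu+1)^d$ subproblems. We assume that either $d=1$ and the crossover is one-point, or $r=0$. In the latter case, crossover has no effect, and we take $p_c=0$. Put
$$L=\lfloor\nu/3\rfloor,\qquad\ell=\lceil(d+4)\log_2n\rceil .$$

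The *plan* of a run lists, for each iteration, the selected subproblem, whether crossover is used, and the indices of the parents. It is independent of the initial individuals, the cuts, and the bit flips.

The *nodes* are the initial individuals, followed by the iterations. Let $y_v$ be the individual generated at node $v$. An initial individual counts as offered to its own subproblem. Write $u\to v$ if $v$ is an iteration after $u$ that takes a parent from a subproblem to which $y_u$ was offered. Let $\prec$ be the transitive closure of $\to$. This order depends only on the plan, and only nodes $u\prec v$ can influence the parents of $v$. Finally, let $\Lambda_v=1+2\ell$ if $v$ uses crossover, and $\Lambda_v=1$ otherwise.

**Lemma 7.** *Let $T\le n^{d+2}$, and let $\varphi\colon[1..T]\to[0,\nu/10]$ be a deterministic function. Assume that for every iteration $u$ and every outcome of the plan up to $u$,*
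$$E\Big[\sum_{u\prec v\le T}\Lambda_v\,e^{\varphi(u)-\varphi(v)}\ \Big|\ \text{plan up to }u\Big]\le\frac n{48}.\tag{2}$$
*Then with probability $1-o(1)$, all individuals generated up to iteration $T$ have $\mathrm{LO},\mathrm{TZ}<L$.*

The proof is in Appendix A. It shows that reaching $\mathrm{LO}\ge L$ requires a $\prec$-chain of rare events, and that (2) leaves too few such chains. The function $\varphi$ acts as a clock, which we now adapt to each order.

*Proof of Theorem 6.* Let $K=n/\Lambda$, and let $\varepsilon>0$ be a sufficiently small constant. Note that $E[\Lambda_v]=O(\Lambda)$. In each case, we take $T$ maximal subject to $\varphi\le n/10$.

(a) Let $\varphi(v)=\lambda v$ with $1/\lambda=\varepsilon K$. The left side of (2) is $O(\Lambda/\lambda)=O(\varepsilon n)$, and $T=\Omega(nK)$.

(b) Fix $u$, and let $I_0$ be the neighborhood of the subproblem selected in $u$. If iteration $u+t$ selects $k$ and $B(k)$ meets $I_{t-1}$, let $I_t=I_{t-1}\cup B(k)$. Otherwise, let $I_t=I_{t-1}$. The relation $u\prec u+t$ can only hold in the first case.

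Each end of the interval $I_t$ moves for at most $2r$ choices of $k$, and then by at most $2r$. Thus $E|I_t|\le3r+8r^2t/n$, and the first case has probability at most $5r/n+8r^2t/n^2$. This event depends only on the selected subproblems, so it is independent of $\Lambda_{u+t}$.

With $\varphi(v)=\lambda v$ and $z=r/(n\lambda)$, the left side of (2) is therefore $O(\Lambda(z+z^2))$. Choosing $z=\varepsilon\sqrt K$ satisfies (2) and gives $T=\Omega(n^2\sqrt K/r)$.

(c) Let iteration $v$ select subproblem $k_v$ in generation $t_v\ge0$, and put $\xi_v=k_v+2rt_v$. If $u\to v$, then $|k_u-k_v|\le2r$, and either $t_v>t_u$ or $k_v>k_u$. Hence both $t$ and $\xi$ are non-decreasing along $\prec$, and the pair $(t_v,\xi_v)$ determines $v$.

For $\varphi(v)=\lambda_1t_v+\lambda_2\xi_v$, the left side of (2) is thus $O(\Lambda(1+1/\lambda_1)(1+1/\lambda_2))$. Let
$$z=\min\{\sqrt{K/r},K/r\},\qquad1/\lambda_1=\varepsilon z,\qquad1/\lambda_2=20+\varepsilon rz .$$
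Since $z$, $rz$, and $rz^2$ are at most $K$, condition (2) holds. Moreover, $\varphi(v)\le n/20+3\lambda_1t_v$, so $T=\Omega(n^2z)$.

(d) Fix $u$. Call a subproblem *reached* once some $y_v$ with $v\succeq u$ has been offered to it. Call $j$ *closed* in a generation if all iterations after $u$ in this generation that select a subproblem in $[j-r+1..j+r]$ use crossover with both parent indices above $j$.

Suppose that all reached subproblems are at most $j$ and that $j$ is closed. Then they are still at most $j$ at the end of the generation. Indeed, iterations with $k\le j-r$ offer nothing beyond $j$, and all other iterations take their parents from beyond $j$.

If $j+2r\le n$, then $j$ is closed with probability at least
$$\prod_{i=1}^{2r}p_c\Big(\frac i{2r+1}\Big)^2\ge\Big(\frac{p_c}{e^2}\Big)^{2r}=:\pi .$$
Indices that are $2r$ apart are closed independently. So the largest reached index grows in expectation by at most $2r/\pi$ per generation, and the smallest behaves symmetrically. At the end of generation $t_u+t$, the expected number of reached subproblems is therefore at most $(t+1)e^{c_2r}$, for a constant $c_2$.

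The same bound holds for the expected number of iterations $v\succ u$ in that generation, as they select distinct reached subproblems. With $\varphi(v)=\lambda t_v$, and as $\Lambda_v=O(\Lambda)$ here, the left side of (2) is $O(\Lambda e^{c_2r}(1+1/\lambda)^2)$.

Let $1/\lambda=\varepsilon\sqrt K e^{-c_2r/2}$. If this is at least $1$, then (2) holds, and $T=\Omega(n^2/\lambda)$ proves the claim. Otherwise, $e^{-c_2r}=O(1/K)$, and the claim follows from (a). ∎

### 4.3 Proof of Theorem 1

An individual with $\mathrm{LO},\mathrm{TZ}<n/3$ is not Pareto-optimal for LOTZ. Hence Theorem 6 yields all lower bounds, including the one for $p_c=1/\ln n$, where $\Lambda=2$.

For the upper bounds, we use Theorem 2. Let $p_c$ be constant. If $r\ge\ln n$, the last term there is $O(n^2\log n)$. If $r<\ln n$, then $V\le n^{1/4}$ for all three orders, and the first term dominates. This gives the table with $c_1=q/2$. For $p_c=1/\ln n$, the last term is $O(n^2\log n+n^{5/2}/r)$, which gives the final claim. ∎

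## 5 A Cubic Lower Bound for Radius Zero

**Corollary 8.** *In the setting of Lemma 7, let $r=0$, with uniform selection or any sweep order. With probability $1-o(1)$, all individuals of the first $\Omega(Mn^2)$ iterations have $\mathrm{LO},\mathrm{TZ}<L$. In particular, the expected runtime on LOTZ and on LOMM is $\Omega(n^3)$, for either crossover and any $p_c$.*

*Proof.* Here $u\prec v$ implies that $u$ and $v$ select the same subproblem, and $\Lambda_v=1$. With $\varphi(v)=\lambda v$, the left side of (2) is at most $1+1/(\lambda M)$ for each of the orders. Apply Lemma 7 with $\lambda=96/(Mn)$ and $T=\lfloor\nu/(10\lambda)\rfloor$. ∎

## 6 Other Operators and More Objectives

We first return to the exact algorithm of [DEKM26].

**Theorem 9.** *Let $p_c=0$ and $r\in[1..n]$. Consider the expected number of evaluations until (i) some Pareto optimum of LOTZ is found, (ii) both $0^n$ and $1^n$ are found on LOTZ, or (iii) the front of LOMM is covered. For all three orders, each of these is $O(n^{5/2}/\sqrt V+n^2\log n)$. For cyclic and uniform selection, each is $\Omega(n^{5/2}/\sqrt V+n^2)$. For $r=0$, each is $\Omega(n^3)$.*

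*Proof.* The lower bounds follow from Theorem 6 with $\Lambda=1$ and from Corollary 8. Lemma 4 gives the upper bound for (i) and (ii).

For (iii), we have $a(x)=b(x)=\mathrm{LO}(x)$. We repeat the proof of Lemma 5, replacing only the crossover step. Each of the at least $\min\{h,r\}$ neighbors $j>k$ has $\mathrm{LO}(x^{(j)})\ge\alpha$ by (1). If also $\mathrm{LO}(x^{(j)})\le\beta$, a copy step of $j$ makes $k$ $(s-1)$-good. Otherwise, flipping only bit $c+1$ does so, for each of the at least $s/2$ integers $c\in[\alpha,\beta]$.

The rate is thus $\Omega(s\min\{h,r\}/n)$, and the bound of Lemma 5 holds with $1$ in place of $p_c$. It is absorbed as in Section 4.3. ∎

One-point crossover suits the structure of LOTZ. Uniform crossover has no such bias, but it works as well when the parents are close to each other.

**Theorem 10.** *With uniform crossover, constant $p_c\in(0,1)$, $r\in[1..n]$, and any of the three orders, the expected runtime on LOTZ is $O(n^{5/2}/\sqrt V+rn^2\log n)$.*

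This is $O(n^{5/2})$ for $r=1$. For the alternating order with $r=\lceil(\ln n)/q\rceil$, it is $O(n^2\log^2n)$.

*Proof.* As in Lemmas 4 and 5, we first solve the ends and make all subproblems $n$-good. Assume that all are $s$-good for some $s\ge1$, and let $0<k<n$.

Being $(s-1)$-good for $k$ prescribes ones on a prefix and zeros on a disjoint suffix. By (1), $x^{(k+1)}$ has all prescribed ones, and $x^{(k-1)}$ has all prescribed zeros. Further, $\alpha_{k-1}(s)\ge\alpha_k(s-1)-3$ and $\beta_{k+1}(s)\le\beta_k(s-1)+3$, so each of the two misses at most three prescribed positions. Their crossover is therefore $(s-1)$-good for $k$ with probability at least $2^{-6}$.

At least $r/2$ neighborhoods contain $k-1$, $k$, and $k+1$, and each chooses this pair with probability $\Omega(1/r^2)$. The rate is $\Omega(1/r)$, so each of the $n$ values of $s$ takes an expected $O(r\log n)$ generations. ∎

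LOTZ with $2d$ objectives [LTZ04] splits the string into $d$ blocks of length $\nu=n/d$ and maximizes $\mathrm{LO}$ and $\mathrm{TZ}$ of each block. Let $a_i(x)$ be the $\mathrm{LO}$-value of block $i$, and let $b_i(x)$ be $\nu$ minus its $\mathrm{TZ}$-value. The Pareto optima correspond to the points $k\in[0..\nu]^d$, via $a_i=b_i=k_i$.

We use one Chebyshev subproblem aimed at each of them. The reference point has all coordinates $\nu+\eta$ with $\eta=1/4$, so that
$$g_k(x)=\max_{i\in[1..d]}\max\Big\{\frac{\nu+\eta-a_i(x)}{\nu+\eta-k_i},\ \frac{b_i(x)+\eta}{k_i+\eta}\Big\}.$$
The minimum of $g_k$ is $1$ and is attained exactly at the Pareto optimum $k$. The neighborhood $B(k)$ consists of the subproblems at $\ell_\infty$-distance at most $r$.

**Theorem 11.** *Let $d\ge2$ and $p_c\in(0,1)$ be constants. Consider this MOEA/D with uniform crossover and with uniform selection or any sweep order. Its expected runtime on LOTZ with $2d$ objectives is $O(n^{d+1+1/(d+1)})$ for every constant $r\ge1$, and $\Omega(n^{d+2})$ for $r=0$.*

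The lower bound is Corollary 8. The upper bound is proven in Appendix B.

## 7 Conclusion

On OneMinMax, the smallest radius already gives the full benefit of the exchange. On LOTZ with one-point crossover, the benefit is polynomial and is governed by how fast a solution can travel in both directions along the subproblems. This speed is linear in $r$ for the cyclic order, quadratic for uniform selection, and exponential for alternating sweeps. Reversing every second sweep costs nothing, so it seems worth testing in practice.

Several questions remain open.

- For mutation alone, Theorem 6 bounds the time to cover the front of LOTZ from below, but we have no subcubic upper bound.
- For uniform crossover, we have no lower bound for $r\ge1$. If the term of Theorem 10 that grows with $r$ reflects a real loss, an intermediate radius would be best.
- Our bounds leave logarithmic gaps for constant $p_c$, and they assume a fixed reference point.

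## References

[BLS15] G. Badkobeh, P. K. Lehre, D. Sudholt. Black-box complexity of parallel search with distributed populations. FOGA 2015.

[BQ22] C. Bian, C. Qian. Better running time of the non-dominated sorting genetic algorithm II (NSGA-II) by using stochastic tournament selection. PPSN 2022.

[DEKM26] B. Doerr, M. Elmoutassim, M. S. Krejca, G. Mushiata Kibulu. Understanding the co-evolutionary solution exchange of the MOEA/D: Already the smallest communication radius gives the best-possible speed-up. arXiv:2610.35373.

[DJW02] S. Droste, T. Jansen, I. Wegener. On the analysis of the (1+1) evolutionary algorithm. Theoretical Computer Science 276, 2002.

[DKW26] B. Doerr, M. S. Krejca, N. Weeks. A dynamic decomposition strategy for the MOEA/D with proven performance guarantees. arXiv:2610.35334.

[GS26] A tight runtime lower bound for the GSEMO on LOTZ. arXiv:2612.50047.

[GTTA05] M. Giacobini, M. Tomassini, A. Tettamanzi, E. Alba. Selection intensity in cellular evolutionary algorithms for regular lattices. IEEE Trans. Evol. Comput. 9, 2005.

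[Ham72] J. M. Hammersley. A few seedlings of research. Sixth Berkeley Symposium on Mathematical Statistics and Probability, 1972.

[HZCH19] Z. Huang, Y. Zhou, Z. Chen, X. He. Running time analysis of MOEA/D with crossover on discrete optimization problem. AAAI 2019.

[HZLL21] Z. Huang, Y. Zhou, C. Luo, Q. Lin. A runtime analysis of typical decomposition approaches in MOEA/D framework for many-objective optimization problems. IJCAI 2021.

[IAN13] H. Ishibuchi, N. Akedo, Y. Nojima. Relation between neighborhood size and MOEA/D performance on many-objective problems. EMO 2013.

[LS14] J. Lässig, D. Sudholt. General upper bounds on the runtime of parallel evolutionary algorithms. Evolutionary Computation 22, 2014.

[LTZ04] M. Laumanns, L. Thiele, E. Zitzler. Running time analysis of multiobjective evolutionary algorithms on pseudo-Boolean functions. IEEE Trans. Evol. Comput. 8, 2004.

[LZZZ16] Y.-L. Li, Y.-R. Zhou, Z.-H. Zhan, J. Zhang. A primary theoretical study on decomposition-based multiobjective evolutionary algorithms. IEEE Trans. Evol. Comput. 20, 2016.

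[QYZ13] C. Qian, Y. Yu, Z.-H. Zhou. An analysis on recombination in multi-objective evolutionary optimization. Artificial Intelligence 204, 2013.

[TZD26] J. Tu, W. Zheng, B. Doerr. Proven approximation guarantees for the MOEA/D multi-objective optimizer. arXiv:2612.13169.

[ZL07] Q. Zhang, H. Li. MOEA/D: A multiobjective evolutionary algorithm based on decomposition. IEEE Trans. Evol. Comput. 11, 2007.

## Appendix A: Proof of Lemma 7

Suppose that some individual has $\mathrm{LO}\ge L$ or $\mathrm{TZ}\ge L$, and let $v^*$ be the first such node. Reversing and complementing the first $\nu$ bits exchanges $\mathrm{LO}$ and $\mathrm{TZ}$ and preserves our assumptions. So it suffices to show that $\mathrm{LO}(y_{v^*})\ge L$ has probability $o(1)$. For an iteration $v$, let $w_v$ be the string before mutation.

**Unseen bits.** For $p\in[0..L]$, call a node $v$ *$p$-blind* if all $u\prec v$ satisfy $\mathrm{LO}(y_u)<p$ and $\mathrm{TZ}(y_u)<L$. Initial nodes are $p$-blind for all $p$.

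Let $H_p=[p+1..\nu-L]$. Let $\mathcal F(v,p)$ be the $\sigma$-algebra generated by the plan, the cuts of all $u\prec v$, and the initial bits and bit flips of all $u\prec v$ at positions outside $H_p$.

Go through the nodes $u\prec v$ in temporal order. As long as $\mathrm{LO}<p$ and $\mathrm{TZ}<L$, the bits outside $H_p$ determine the objective values, and hence the parents of the next node. So $\mathcal F(v,p)$ determines whether $v$ is $p$-blind. If it is, $\mathcal F(v,p)$ also determines which nodes are the parents of each node $u\preceq v$.

Given also the cut of $v$, each bit of $y_v$ in $H_p$ is the bit of a known initial individual at this position, altered by flips at this position. Therefore:

> (U) If $v$ is $p$-blind, then given $\mathcal F(v,p)$ and the cut and flips of $v$, the bits of $y_v$ in $H_p$ are independent and uniform.

Call the run *lucky* if, for some $p\in[0..L]$, a $p$-blind node has only ones in $[p+1..p+\ell]$. By (U), this has probability at most $(T+M)(L+1)2^{-\ell}=o(1)$. From now on, assume that the run is not lucky and that $\mathrm{LO}(y_{v^*})\ge L$.

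**The frontier.** We cannot simply track the largest $\mathrm{LO}$-value. An individual may carry a long run of ones behind an early zero, and crossover can then expose this run. We track a position $F(v)$ that also accounts for such runs.

For initial nodes, let $F(v)=\ell$. For an iteration $v$, let $F^-(v)=\max_{u\prec v}F(u)$. Call $v$ *active* if $y_v$ has a one at position $F^-(v)$ and at least one of the following holds:

- the maximal run of ones of $y_v$ through this position contains a bit flipped in $v$;
- $v$ uses crossover with a cut $c$ such that $|c-F^-(v)|<\ell$.

If $v$ is active, let $F(v)$ be the position of the first zero of $y_v$ after $F^-(v)$, or $n+1$ if there is none. Otherwise, let $F(v)=F^-(v)$. Note that $F$ is non-decreasing along $\prec$.

*Claim.* Each node $v$ up to $v^*$ with $F(v)\le L$ has a zero in $[F(v)-\ell+1..F(v)]$. In particular, $\mathrm{LO}(y_v)<F(v)$.

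We use induction on time. Let $p=F(v)$ and $J=[p-\ell+1..p]$. Suppose that $y_v$ has only ones in $J$, and let $u\preceq v$ be the earliest node with this property.

If $u$ is initial or $F^-(u)\le p-\ell$, then $u$ is $(p-\ell)$-blind, by induction and by the choice of $v^*$. The run would then be lucky. So $u$ is an iteration with $F^-(u)\in J$.

Each parent of $u$ has a zero in $J$. Hence $u$ flips a bit in $J$ or cuts between two positions of $J$. Either way, $u$ is active and $F(u)>p$. This contradicts $F(u)\le F(v)$ and proves the claim.

**A chain of rare events.** By the claim, $F(v^*)>L$. Start at the earliest node with $F>L$. From a node $v$ with $F^-(v)>\ell$, move to the earliest $u\prec v$ with $F(u)=F^-(v)$. This yields active iterations $v_1\prec\dots\prec v_j$ and positions
$$\ell=p_0<p_1<\dots<p_{j-1}\le L<p_j$$
with $F^-(v_i)=p_{i-1}$ and $F(v_i)=p_i$. By the claim, $v_i$ is $p_{i-1}$-blind. As the run is not lucky, $p_j\le L+\ell\le\nu-L$.

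For $p<p'$, let $\mathcal E(v,p,p')$ be the event that $v$ is $p$-blind, that $y_v$ has only ones in $[p+1..p'-1]$, and that at least one of the following holds:

1. $v$ uses crossover with a cut $c$ such that $|c-p|<\ell$;
2. $v$ flips a bit in $[p+1..p'-1]$;
3. $v$ flips the last zero that $w_v$ has in $[1..p]$.

All events $\mathcal E_i=\mathcal E(v_i,p_{i-1},p_i)$ occur. Indeed, if the run of ones of $y_v$ through $p$ contains a flipped bit at a position up to $p$, then it also contains the last zero of $w_v$ in $[1..p]$, which was therefore flipped.

**The probability of a fixed chain.** Now fix the plan, a chain $v_1\prec\dots\prec v_j$, and positions as above, and drop all assumptions on the run. Let $\delta_i=p_i-p_{i-1}$.

Given $\mathcal F(v_i,p_{i-1})$, and if $v_i$ is $p_{i-1}$-blind, conditions 1 to 3 depend only on the cut and the flips of $v_i$. Conditions 2 and 3 together have probability at most $\delta_i/n$. Condition 1 needs crossover and then has probability at most $(2\ell-1)/(n-1)\le2\ell/n$. With (U), we obtain
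$$\Pr[\mathcal E_i\mid\mathcal F(v_i,p_{i-1})]\le2^{1-\delta_i}\,\delta_i\,\Lambda_{v_i}/n .$$
The events $\mathcal E_1,\dots,\mathcal E_{i-1}$ concern only nodes $\prec v_i$ and positions outside $H_{p_{i-1}}$, so they are $\mathcal F(v_i,p_{i-1})$-measurable. Hence these bounds multiply.

**The union bound.** We sum over the positions first. Since $\sum_i\delta_i>L-\ell$, we have $\prod_i2^{-\delta_i}\le(2/3)^{L-\ell}\prod_i(3/4)^{\delta_i}$. Also, $\sum_{\delta\ge1}2\delta(3/4)^\delta=24$. So the probability that the events of some chain all occur is at most
$$\Big(\frac23\Big)^{L-\ell}\sum_{j\ge1}E\Big[\sum_{v_1\prec\dots\prec v_j}\ \prod_{i=1}^j\frac{24\Lambda_{v_i}}n\Big],$$
where the expectation is over the plan.

Multiply each term by $e^{\nu/10}\prod_{i=2}^je^{\varphi(v_{i-1})-\varphi(v_i)}$, which is at least $1$. Then sum out $v_j,\dots,v_2$ in turn, each time conditioning on the plan up to the preceding node of the chain. By (2), each of these sums contributes a factor of at most $1/2$. The total is at most
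$$\Big(\frac23\Big)^{L-\ell}e^{\nu/10}\cdot T\cdot\frac{24(1+2\ell)}n\cdot\sum_{j\ge1}2^{1-j}=e^{-\Omega(n)},$$
because $\frac13\ln\frac32>0.13$. ∎

## Appendix B: Proof of the Upper Bound in Theorem 11

A generation now has $M=\Theta(n^d)$ iterations. We show that $O(n^{1+1/(d+1)})$ generations suffice in expectation.

For $\theta\in[1,4]$, call $x$ *$\theta$-good for $k$* if $g_k(x)\le\theta$. This means that $a_i(x)\ge\hat\alpha_{k_i}(\theta)$ and $b_i(x)\le\hat\beta_{k_i}(\theta)$ for all $i$, where
$$\hat\alpha_j(\theta)=\nu+\eta-\theta(\nu+\eta-j),\qquad\hat\beta_j(\theta)=\theta(j+\eta)-\eta .$$
So $\theta$-goodness prescribes ones on a prefix and zeros on a disjoint suffix of each block. We use three observations.

- If $k_i=\nu$ or $k_i=0$, then block $i$ is prescribed entirely, since $(\theta-1)\eta<1$.
- For $\theta=4$, the condition on $a_i$ is void if $k_i\le3\nu/4$, and the condition on $b_i$ is void if $k_i\ge\nu/4$. We call the integers in $[\nu/4,3\nu/4]$ *central* and denote their set by $C$.
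- (X) Suppose that two neighbors of $k$ hold individuals that each violate $O(1)$ prescribed positions, and that no position is violated by both. As $r$ is constant, uniform crossover then makes $k$ $\theta$-good at a constant rate.

**Step 1: maximizing single objectives.** For $a\in[0..\nu]$, let
$$W_a=[\nu-\lfloor(\nu-a)/4\rfloor..\nu]\times C^{d-1}.$$
For $k\in W_a$, all terms of $g_k$ except the one for $a_1$ are at most $4$. That term exceeds $4$ if $a_1(x)<a$, because $3\eta<1$. Hence $k$ strictly prefers every individual with $a_1\ge a$ to every individual with $a_1<a$.

As in Lemma 4, call $k\in W_a$ *$a$-informed* if $a_1(x^{(k)})\ge a$. Each such $k$ has a neighbor in $W_{a+1}$ and makes it $(a+1)$-informed at rate $\Omega(1/n)$.

Let $m=\lceil n^{1/(d+1)}\rceil$. If $\nu-a\ge4m$, an $a$-informed subproblem lies in a cube of $m^d$ subproblems inside $W_a$. Each of these is informed after an expected $O(m)$ generations, through fewer than $m$ copy steps along a path. Apply Markov's inequality first to these waiting times and then to the number of uninformed subproblems. It follows that half of the cube is informed after $O(m)$ generations with probability at least $1/2$, and by repetition after an expected $O(m)$ generations. The improvement then takes $O(1+n/m^d)=O(m)$ generations.

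Each of the last $4m$ values of $a$ takes $O(n)$ generations. So after an expected $O(nm)$ generations, some subproblem in $\{\nu\}\times C^{d-1}$ is $4$-good. We do the same for all $2d$ objectives.

**Step 2: making all subproblems $4$-good.** The subproblems in $C^d$ are always $4$-good.

Next, consider those with exactly one non-central coordinate, say $k_1>3\nu/4$. Their only condition is $a_1\ge\hat\alpha_{k_1}(4)$, which gets weaker as $k_1$ decreases. So copy steps pass $4$-goodness across $\{\nu\}\times C^{d-1}$ and then down the first coordinate. There are $O(n)$ layers, and each takes an expected $O(\log n)$ generations.

We treat the remaining subproblems in $O(n)$ layers of increasing $\sum_i\mathrm{dist}(k_i,C)$. Let $k_i$ and $k_{i'}$ be two non-central coordinates of $k$. Moving one or the other by one step toward $C$ gives two neighbors of $k$ that are already $4$-good. Their individuals violate at most four positions prescribed for $k$, one only in block $i$ and the other only in block $i'$. By (X), each layer takes an expected $O(\log n)$ generations.

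**Step 3: lowering $\theta$ to $1$.** We lower $\theta$ in $3(\nu+1)$ steps of size $1/(\nu+1)$. Assume that all subproblems are $\theta$-good, and let $\theta'=\theta-1/(\nu+1)\ge1$.

Passing from $\theta$ to $\theta'$ changes $\hat\alpha_j$ and $\hat\beta_j$ by less than $1$. Increasing $j$ by one raises them by $\theta\in[1,4]$.

Given $k$, let $\sigma_i=1$ if $0<k_i<\nu$, and let $\sigma_i=0$ otherwise. Consider the positions prescribed for $k$ at level $\theta'$. In blocks with $\sigma_i=0$, both $x^{(k+\sigma)}$ and $x^{(k-\sigma)}$ are correct. In the other blocks, $x^{(k+\sigma)}$ has all prescribed ones, $x^{(k-\sigma)}$ has all prescribed zeros, and each violates at most five positions per block. By (X), all subproblems are $\theta'$-good after an expected $O(\log n)$ generations.

Steps 2 and 3 take $O(n\log n)$ generations in total, and at $\theta=1$ all subproblems are solved. ∎
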